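\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\step}[1]{\par\bigskip\noindent{\em #1}\par\medskip\noindent}
\begin{document}
\title{Exact lag-window conditions for variance estimation in a regression model for random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inference in fixed-design regression on $\{1,\dots,n\}^d$ requires an estimate of the long-run variance of the errors. We determine which product trapezoidal lag windows, of radius $\rho_n\to\infty$ with $\rho_n=o(n)$, are consistent for every stationary error field in $L^p$, $2\le p\le\infty$, that satisfies Dedecker's projective criterion. The exact condition is $\rho_n=O(\tau_n+n^{(p-2)/(2p-2)})$, where $\tau_n$ is the shortest taper in the directions $2,\dots,d$. The first direction needs no taper, and there is no restriction when $d=1$. If the condition fails, there is an ergodic field in the class for which the estimate tends to $-\infty$ along a subsequence. In particular, for $d\ge2$ and the untapered window, no sequence of radii works for all square-integrable martingale-difference fields, and the exponent $3d$ in the condition used by El Machkouri and Stoica cannot be lowered.

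{\em Short title:} Exact lag-window conditions.
\end{abstract}

\section{Introduction and notations}
The purpose of this paper is to find how far the confidence intervals and tests of El Machkouri and Stoica \cite{ES} can be extended under the dependence condition of their central limit theorem. They consider the model
$$
Y_i=g(i/n)+\varepsilon_i,\qquad i\in\Lambda_n=\{1,\dots,n\}^d,
$$
where $(\varepsilon_i)_{i\in\Z^d}$ is strictly stationary, centred and square-integrable, and the estimator
\begin{equation}\label{gn}
g_n(x)=\frac{\sum_{i\in\Lambda_n}Y_i\,K((x-i/n)/h_n)}{\sum_{i\in\Lambda_n}K((x-i/n)/h_n)}.
\end{equation}
Write $\prec$ for the lexicographic order on $\Z^d$, in which first coordinates are compared first. Put $|k|=\max_\nu|k_\nu|$, $V_i^m=\{j\prec i:|i-j|\ge m\}$ and $\F_\Gamma=\sigma(\varepsilon_j;\,j\in\Gamma)$. Set
$$
U_{ii}=\varepsilon_i^2,\qquad U_{ij}=\big|\varepsilon_j\,E(\varepsilon_i\,|\,\F_{V_i^{|i-j|}})\big|\quad(j\prec i).
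$$
The projective criterion of Dedecker \cite{D} is
\begin{equation}\label{proj}
\Theta=\sum_{k\preceq0}EU_{0k}<\infty.
\end{equation}
It holds for martingale-difference fields, that is, when $E(\varepsilon_0|\F_{V_0^1})=0$. We denote by $\D_p$ the class of stationary centred fields with $\varepsilon_0\in L^p$ that satisfy (\ref{proj}). Let $\I$ be the invariant $\sigma$-algebra. For a field in $\D_2$, the series
$$
\eta=\sum_{k\in\Z^d}E(\varepsilon_0\varepsilon_k|\I)
$$
converges absolutely in $L^1$ \cite{D}.

The limit law of $g_n(x)$ found in \cite{ES} depends on $\eta$. The standard estimators of $\eta$ have the form
\begin{equation}\label{est}
\hat\eta_n=\frac1{n^d}\sum_{i,j\in\Lambda_n}w_n(i-j)\,\varepsilon_i\varepsilon_j.
\end{equation}
Proposition 2 of \cite{ES}, which comes from \cite{D}, uses the {\em truncated window} $w_n(k)=\ind_{\{|k|\le\rho_n\}}$. It states that $\max(n^{-d},\hat\eta_n)\to\eta$ in probability if $\rho_n\to\infty$ and
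\begin{equation}\label{old}
\rho_n^{3d}\,E\big(\varepsilon_0^2(1\wedge n^{-d}\varepsilon_0^2)\big)\to0.
\end{equation}
This condition depends on the unknown law of the errors. For a nonzero field it forces $\rho_n=o(n^{1/3})$. One might hope to replace it by $\rho_n=o(n)$. We show that this is possible for $d=1$ and impossible for $d\ge2$. More precisely, we find the exact range of radii for each class $\D_p$, and the exact amount of tapering, direction by direction, that removes the restriction.

For time series, consistency under weak moment and bandwidth assumptions was proved by de Jong and Davidson \cite{JD} under near-epoch dependence, and by Liu and Wu \cite{LW} under physical dependence. These consistency theorems concern windows with an integrable Fourier transform, which excludes the truncated one. Trapezoidal windows are due to Politis and Romano \cite{PR}. For random fields, Conley \cite{C} and Prause and Steland \cite{PS} give sufficient conditions under mixing assumptions. In the negative direction, M\"uller \cite{M} shows that consistent equivariant estimators fail along suitable sequences of models. Our counterexample is a single stationary field, on which other lag-window estimators are consistent. We know of no earlier necessary condition for the consistency of (\ref{est}) under (\ref{proj}) in the range $\rho_n\to\infty$, $\rho_n=o(n)$.

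The positive results use Dedecker's telescoping argument \cite{D} and adapt a maximal inequality of Dedecker and Rio \cite{DR}. The counterexample uses the bisection strategy that makes thresholds hard to learn sequentially (Littlestone \cite{L}; see Rakhlin, Sridharan and Tewari \cite{RST} for martingales). Here the threshold is the edge of the window. Superposing increasingly sparse layers is a classical device, used for martingale-difference fields by El Machkouri and Voln\'y \cite{EV}.

\section{Main results}
Throughout, $(\rho_n)$ is a sequence of positive integers with $\rho_n\to\infty$ and $\rho_n/n\to0$.

\medskip\noindent
\textbf{Definition.} {\em A sequence of windows consists of even functions $w_n:\Z^d\to[0,1]$ such that $w_n(k)=0$ for $|k|>\rho_n$ and $w_n(k)\to1$ for each fixed $k$. The windows are trapezoidal if
\begin{equation}\label{trap}
w_n(k)=\prod_{\nu=1}^d\min\Big\{1,\frac{(\rho_n+1-|k_\nu|)_+}{\tau_{n,\nu}}\Big\}
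\end{equation}
for some integers $1\le\tau_{n,\nu}\le\rho_n+1$, called the tapers.}

\medskip\noindent
Tapers equal to $1$ give the truncated window, and tapers equal to $\rho_n+1$ give the Bartlett window. For $2\le p\le\infty$ we put
$$
\gamma=\frac{p-2}{2p-2},\qquad\tau_n=\min_{2\le\nu\le d}\tau_{n,\nu},
$$
with $\gamma=1/2$ if $p=\infty$ and $\tau_n=\infty$ if $d=1$. Note that $\tau_n$ does not involve $\tau_{n,1}$.

\medskip\noindent
\textbf{Main theorem.} {\em Let $d\ge1$ and $2\le p\le\infty$, and let the windows be trapezoidal. Then $\hat\eta_n\to\eta$ in probability for every field in $\D_p$ if and only if
\begin{equation}\label{cond}
\rho_n=O(\tau_n+n^{\gamma}).
\end{equation}
If $(\ref{cond})$ fails, there are an ergodic field in $\D_p$ with $\eta\ge1$ and a deterministic subsequence $(n_s)$ such that $\hat\eta_{n_s}\to-\infty$ almost surely. For $p=2$ this field is a martingale-difference field.}

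\medskip\noindent
\textbf{Remark.} Take $d\ge2$ and the truncated window. For $p=2$, no sequence $\rho_n\to\infty$ satisfies (\ref{cond}), however slowly it grows. For $p=4$, the condition is $\rho_n=O(n^{1/3})$. It follows that $\rho_n^{3d}$ in (\ref{old}) cannot be replaced by $\psi(\rho_n)$ for any function $\psi(\rho)=o(\rho^{3d})$. Indeed, let $\rho_n/n^{1/3}\to\infty$ so slowly that $\psi(\rho_n)/n^d\to0$. Then the counterexample in $\D_4$ satisfies the modified condition.

\medskip
We now return to the regression model, under the assumptions of \cite{ES}.
\begin{itemize}
\item[\textbf{A1)}] $K$ is a symmetric probability density supported by $[-1,1]^d$. On this cube it is Lipschitz and lies between two positive constants.
\item[\textbf{A2)}] $g$ is continuously differentiable on $[0,1]^d$.
\end{itemize}
The errors are not observed. Let $\tilde g_n$ be the estimator (\ref{gn}) with bandwidth $n^{-d/(d+2)}$, and let $\tilde\eta_n$ be (\ref{est}) computed from the residuals $Y_i-\tilde g_n(i/n)$. With $\sigma^2=\int K^2$, put
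$$
T_n(x)=\frac{(nh_n)^{d/2}\,(g_n(x)-Eg_n(x))}{\sigma\sqrt{\max(n^{-d},\tilde\eta_n)}}.
$$

\noindent
\textbf{Corollary.} {\em Assume \textbf{A1)} and \textbf{A2)}. Let $x\in(0,1)^d$, $h_n\to0$ and $nh_n^{d+1}\to\infty$, and let the windows be trapezoidal with $\rho_n=o(n^{2/(d+2)})$. If $(\ref{cond})$ holds, then $T_n(x)$ converges in law to $\mathcal N(0,1)$ for every field in $\D_p$ with $\eta>0$ a.s. If $(\ref{cond})$ fails, then $|T_{n_s}(x)|\to\infty$ in probability for the field of the main theorem.}

\medskip
Although its exponent is optimal, condition (\ref{old}) can be weakened in another way, for windows of any shape.

\begin{Prop}\label{Ptail}
Consider a field in $\D_2$ and any sequence of windows. If
\begin{equation}\label{tail}
n^{d/2}\,E\big(|\varepsilon_0|\ind_{\{\rho_n^d|\varepsilon_0|>\kappa n^{d/2}\}}\big)\to0\quad\text{for every }\kappa>0,
\end{equation}
then $\hat\eta_n\to\eta$ in probability. Condition $(\ref{old})$ implies $(\ref{tail})$.
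\end{Prop}

The last result measures how large the estimator can be at a given sample size. The constants $c_d,C_d>0$ depend only on $d$.

\begin{Prop}\label{Psize}
For every window and every field in $\D_2$,
$$
E|\hat\eta_n|\le C_d\,\Theta\sqrt{\log(2\rho_n+1)}.
$$
If $d\ge2$, $n\ge8\rho_n$ and the window is truncated, then some nonzero bounded stationary martingale-difference field, depending on $n$, satisfies $E|\hat\eta_n|\ge c_d\,\Theta\sqrt{\log(2\rho_n+1)}$.
\end{Prop}

\section{Proofs}
We often write $\rho$ for $\rho_n$. For $D\subset\Z^d$, the configuration $\varepsilon_D$ equals $\varepsilon$ on $D$ and $0$ elsewhere. Similarly, $x^{\prec i}$ and $x^{\preceq i}$ keep only the coordinates of $x$ indexed by $j\prec i$ and by $j\preceq i$.

\subsection{Proof of the main theorem}
Sufficiency is proved in 3.1.1--3.1.4 and necessity in 3.1.5--3.1.7.

\step{3.1.1 A covariance inequality}
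Fix a field in $\D_2$ and define
$$
\Theta_N=\sum_{k\in V_0^N}EU_{0k},\qquad
\omega(t)=\sum_{k\preceq0}\ \inf_{y\ge0}\{yt+E(U_{0k}-y)_+\}.
$$
Then $\Theta_N\to0$ as $N\to\infty$. The function $\omega$ is nondecreasing, and $\omega(t)\to0$ as $t\to0$ by dominated convergence. For any events $A_j$ of probability at most $t$, stationarity gives
\begin{equation}\label{omega}
\sum_{j\preceq i}E(U_{ij}\ind_{A_j})\le\omega(t).
\end{equation}

\begin{lemma}\label{Lcov}
Let $D\subset V_i^1$ be finite, let $f:\R^D\to\R$, and let $\B\subset\R^D$ be a Borel set with $\P(\varepsilon_{D'}\in\B)\le t$ for all $D'\subset D$. Suppose that, for some constants $c,c_j\ge0$,
$$
|f(x)-f(y)|\le\big(c_j+c\,\ind_{\{x\in\B\text{ or }y\in\B\}}\big)|x_j-y_j|
$$
whenever $x$ and $y$ differ only at $j$. Then
$$
|E(\varepsilon_if(\varepsilon_D))|\le\sum_{j\in D}c_j\,EU_{ij}+c\,\omega(2t).
$$
\end{lemma}
{\em Proof.} List $D$ as $j_1,j_2,\dots$ by nonincreasing distance from $i$, and put $D_k=\{j_1,\dots,j_k\}$. Since $E\varepsilon_i=0$,
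$$
E(\varepsilon_if(\varepsilon_D))=\sum_kE\big(\varepsilon_i[f(\varepsilon_{D_k})-f(\varepsilon_{D_{k-1}})]\big).
$$
We have $D_k\subset V_i^{|i-j_k|}$, so in the $k$-th term $\varepsilon_i$ may be replaced by its conditional expectation given $\F_{V_i^{|i-j_k|}}$. The hypothesis and (\ref{omega}) give the result.\hfill$\Box$

\step{3.1.2 A maximal inequality}
For a finite set $D$, let $M(D)=\max_l|\sum_{i\in D,\,i\preceq l}\varepsilon_i|$. The next proof follows the one-dimensional argument of \cite{DR}, whose pathwise step goes back to Garsia.

\begin{lemma}\label{Lmax}
For every $\lambda>0$,
$$
E(M(D)-\lambda)_+^2\le32\,|D|\,\omega(24\,\Theta|D|/\lambda^2).
$$
\end{lemma}
{\em Proof.} Let $N=|D|$, and let $X_1,\dots,X_N$ be the variables $(\varepsilon_i)_{i\in D}$ in lexicographic order. Let $S_k$ be their partial sums, with $S_0=0$. For $\lambda\ge0$ put $S_k^*=\max_{0\le l\le k}S_l$ and $G_k=(S_k^*-\lambda)_+$. If $G_k\ne G_{k-1}$ then $G_k=S_k-\lambda$, so
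$$
G_N^2\le2\sum_k(S_k-\lambda)(G_k-G_{k-1})=2(S_N-\lambda)G_N-2\sum_kG_{k-1}X_k.
$$
Hence $G_N^2\le4(S_N-\lambda)_+^2-4\sum_kG_{k-1}X_k$. Taylor's formula for $(\cdot-\lambda)_+^2$ then gives
$$
G_N^2\le4\sum_kX_k^2\ind_{\{S_k^*>\lambda\}}+\sum_kX_kf_k,\qquad f_k=8(S_{k-1}-\lambda)_+-4G_{k-1}.
$$
The function $f_k$ is $12$-Lipschitz in each of $X_1,\dots,X_{k-1}$, and it vanishes if $S_{k-1}^*\le\lambda$.

For $\lambda=0$, Lemma \ref{Lcov} with $c_j=12$ and $c=0$ gives $E(S_N^*)^2\le12\,\Theta N$. This bound also holds for every subset of $D$. For $\lambda>0$ we may therefore use Lemma \ref{Lcov} with $c_j=0$, $c=12$, $\B=\{S_{k-1}^*>\lambda\}$ and $t=12\,\Theta N/\lambda^2$. Together with (\ref{omega}), it gives $EG_N^2\le16N\omega(2t)$. We conclude by adding the same bound for $-\varepsilon$.\hfill$\Box$

\step{3.1.3 A consistency criterion}
The following lemma reduces the study of the quadratic form to that of moving sums. For $D\subset\Lambda_n$, put
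$$
W_n(D)=\max_{j,l\in\Lambda_n}\Big|\sum_{i\in D,\ i\preceq l}w_n(j-i)\,\varepsilon_i\Big|.
$$

\begin{lemma}\label{Lcrit}
For any sequence of windows, $\hat\eta_n\to\eta$ in probability provided that
\begin{equation}\label{crit}
\max_{D\subset\Lambda_n}\P\big(W_n(D)>\kappa n^{d/2}\big)\to0\quad\text{for every }\kappa>0.
\end{equation}
\end{lemma}
{\em Proof.} Fix $N\ge1$ and $\kappa>0$. Put $X=n^{-d/2}\varepsilon_{\Lambda_n}$ and $v(k)=w_n(k)\ind_{\{|k|\ge N\}}$. For $x\in\R^{\Lambda_n}$, define
$$
q(x)=\frac12\sum_{i,j}v(i-j)x_ix_j,\qquad\|x\|_*=\max_{j,l\in\Lambda_n}|\partial_jq(x^{\preceq l})|.
$$
By the mean ergodic theorem,
\begin{equation}\label{erg}
\hat\eta_n-2q(X)\to\sum_{|k|<N}E(\varepsilon_0\varepsilon_k|\I)\quad\text{in }L^1.
\end{equation}
Since $v(0)=0$, the function $q$ is affine in each coordinate. The seminorm $\|\cdot\|_*$ is $1$-Lipschitz in each coordinate and dominates every $|\partial_jq|$. Also, $\|x^{\preceq i}\|_*$ is nondecreasing in $i$. We have
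$$
n^{d/2}\|X_D\|_*\le W_n(D)+(2N)^d\max_{i\in\Lambda_n}|\varepsilon_i|,
$$
and the last maximum is $o(n^{d/2})$ in probability because $\varepsilon_0\in L^2$. Thus $t_n=\max_D\P(\|X_D\|_*>\kappa)\to0$.

Let $\phi(t)=\sqrt{1+t^2}-1$, so that $\phi\ge0$ and $|\phi'|,|\phi''|\le1$. Put
$$
\chi(x)=\min\{1,(2-\|x\|_*/\kappa)_+\},\qquad F=\chi\,\phi(q),\qquad f_i=\chi\,\phi'(q)\,\partial_iq.
$$
We have $\chi(x^{\preceq i})\le\chi(x^{\prec i})$, and $|\partial_iq|\le2\kappa$ wherever $\chi\ne0$. Hence Taylor's formula gives
\begin{equation}\label{incr}
F(x^{\preceq i})-F(x^{\prec i})\le x_if_i(x^{\prec i})+2\kappa^2x_i^2.
\end{equation}
Let $x$ and $y$ differ only at $j$, with $\|x\|_*\le\|y\|_*$. We claim that
$$
|f_i(y)-f_i(x)|\le\big(v(i-j)+4\kappa^2+2\,\ind_{\{\|y\|_*>\kappa\}}\big)|y_j-x_j|.
$$
If $\|x\|_*\ge2\kappa$, the left side is zero. Otherwise $|\partial_iq(x)|\le2\kappa$ and $|q(y)-q(x)|\le2\kappa|y_j-x_j|$. The three terms of the claim then bound the three terms in
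\begin{align*}
f_i(y)-f_i(x)={}&\chi(y)\phi'(q(y))\,[\partial_iq(y)-\partial_iq(x)]\\
&+\partial_iq(x)\chi(y)\,[\phi'(q(y))-\phi'(q(x))]\\
&+\partial_iq(x)\phi'(q(x))\,[\chi(y)-\chi(x)].
\end{align*}
Sum (\ref{incr}) over $i$ and apply Lemma \ref{Lcov} to each $f_i(n^{-d/2}\,\cdot\,)$. This yields
$$
EF(X)\le\Theta_N+4\kappa^2\Theta+2\omega(2t_n).
$$
Since $\P(\chi(X)\ne1)\le t_n$ and $\kappa$ is arbitrary, we obtain
$$
\limsup_n\P(|q(X)|>\delta)\le\Theta_N/\phi(\delta)\quad\text{for every }\delta>0.
$$
Combine this with (\ref{erg}) and let $N\to\infty$.\hfill$\Box$

\step{3.1.4 Sufficiency of the condition}
Assume (\ref{cond}). Split the integers $n$ according to whether $\tau_n\ge n^\gamma$. The arguments below apply along subsequences, so it suffices to check (\ref{crit}) in three cases. Only the first occurs if $d=1$ or $p=2$.

\medskip\noindent
{\em Case 1: $\rho_n=O(\tau_n)$.} Write $k=(k_1,k')$, and put
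$$
A=\prod_{\nu=2}^d\{0,\dots,\tau_{n,\nu}-1\},\qquad B=\prod_{\nu=2}^d\{-\rho,\dots,\rho+1-\tau_{n,\nu}\}.
$$
Both sets are single points if $d=1$. The ratio $|B|/|A|$ is bounded in $n$. Counting in each coordinate shows that
$$
w_n(k)=\frac1{\tau_{n,1}}\sum_{s=\rho+1-\tau_{n,1}}^{\rho}\ind_{\{|k_1|\le s\}}\ \cdot\ \frac1{|A|}\sum_{a\in A}\ind_{\{k'-a\in B\}}.
$$
For $t\in\Z$ and $z\in\Z^{d-1}$, let
$$
D_{t,z}=\{i\in D:\ |i_1-t\rho|\le2\rho,\ z-i'\in B\}.
$$
Given $j$ and $l$, take $t=\lfloor j_1/\rho\rfloor$. For $s\le\rho$, the sites $i\in D$ with $i\preceq l$, $|j_1-i_1|\le s$ and $z-i'\in B$ form a lexicographic interval of $D_{t,z}$. This is why the first direction needs no taper. The sum of the $\varepsilon_i$ over this interval is at most $2M(D_{t,z})$ in absolute value. By Jensen's inequality, for every $\lambda>0$,
$$
W_n(D)\le\max_{t,j'}\frac2{|A|}\sum_{a\in A}M(D_{t,j'-a})\le2\lambda+2\sqrt{R_n},
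$$
where $R_n=|A|^{-1}\sum_{t,z}(M(D_{t,z})-\lambda)_+^2$. Each set $D_{t,z}$ has at most $(5\rho)^d$ points, and each site belongs to at most $5|B|$ of these sets. With $\lambda=\kappa n^{d/2}$, Lemma \ref{Lmax} gives
$$
ER_n\le160\,\frac{|B|}{|A|}\,n^d\,\omega\big(24\,\Theta\kappa^{-2}(5\rho/n)^d\big)=o(n^d),
$$
uniformly in $D$. Since $\kappa$ is arbitrary, (\ref{crit}) follows.

\medskip\noindent
{\em Case 2: $2<p<\infty$ and $\rho_n=O(n^\gamma)$.} Put $b_n=\kappa n^{d/2}\rho^{-d}$. For any window,
\begin{equation}\label{crude}
W_n(D)\le3^d\kappa n^{d/2}+\sum_{i\in\Lambda_n}|\varepsilon_i|\ind_{\{|\varepsilon_i|>b_n\}}.
\end{equation}
So (\ref{tail}) implies (\ref{crit}). In the present case $b_n\to\infty$, because $\gamma<1/2$. Therefore
$$
n^{d/2}E(|\varepsilon_0|\ind_{\{|\varepsilon_0|>b_n\}})\le\kappa^{1-p}(\rho/n^\gamma)^{d(p-1)}\,E(|\varepsilon_0|^p\ind_{\{|\varepsilon_0|>b_n\}})\to0,
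$$
which is (\ref{tail}).

\medskip\noindent
{\em Case 3: $p=\infty$ and $\rho_n=O(\sqrt n)$.} Fix $0<\delta<1$ and replace each taper by $\max(\tau_{n,\nu},\lceil\delta\rho\rceil)$. The new windows satisfy (\ref{crit}) by Case 1. They differ from the old ones at no more than $2d\delta\rho(2\rho+1)^{d-1}$ lags. So $W_n(D)$ changes by at most $C\delta n^{d/2}\|\varepsilon_0\|_\infty$, where $C$ does not depend on $\delta$, $n$ or $D$. Letting $\delta\to0$ proves (\ref{crit}).

\step{3.1.5 The bisection pattern}
Assume now that (\ref{cond}) fails. Then $d\ge2$, and there are a direction $\nu\ge2$ and an infinite set of integers along which
\begin{equation}\label{fail}
(\tau_{n,\nu}+n^\gamma)/\rho_n\to0.
\end{equation}
From now on $n$ belongs to this set.

We construct a random pattern of small cubes, each carrying one sign. The first $L$ cubes are placed by bisection, so that a hyperplane separates the positive ones from the negative ones. The remaining cubes are placed at distance $\rho$ from this hyperplane. Of the first $L$ cubes, their window then contains only the positive ones.

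Fix an integer $m\ge4$, and set
$$
L=m^{16},\qquad H=L+m^{20},\qquad u=n^{d/2}m^{-23/2},
$$
$$
r=\lceil(mu)^{2\gamma/d}\rceil,\qquad\Delta=\tau_{n,\nu}+r.
$$
We have $r\le\lceil n^\gamma\rceil$, and $r=1$ if $p=2$. By (\ref{fail}), for all large $n$,
\begin{equation}\label{large}
mu\ge1,\qquad2^{L+1}\Delta\le\rho,\qquad dH^3r\le\rho.
\end{equation}

Let $\xi_1,\dots,\xi_H$ be independent symmetric signs. For $t\le L$, put $\zeta_t=\xi_t$. For $t>L$, put $\zeta_t=0$ if $\xi_{L+1}+\dots+\xi_s=-\sqrt L$ for some $L<s<t$, and $\zeta_t=\xi_t$ otherwise. Define
$$
y_t=-\Delta\sum_{s<t}2^{L-s}\xi_s\quad(t\le L),\qquad y_t=\rho-\Delta\sum_{s\le L}2^{L-s}\xi_s\quad(t>L).
$$
With $e_1,\dots,e_d$ the canonical basis, let
$$
C_t=tr\,e_1+y_t\,e_\nu+\{0,\dots,r-1\}^d,\qquad\pi=\frac u{r^d}\sum_{t=1}^H\zeta_t\ind_{C_t}.
$$
The cubes occupy disjoint, successive ranges of the first coordinate, and they lie in $[-2\rho,2\rho]^d$. Both $C_t$ and $|\zeta_t|$ are determined by $\xi_1,\dots,\xi_{t-1}$.

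\begin{lemma}\label{Lpat}
Let $Q=\sum_{i,j}w_n(i-j)\pi_i\pi_j$. Under $(\ref{large})$,
$$
\P(Q>-mn^d/2)\le2m^{-2}.
$$
\end{lemma}
{\em Proof.} Let $j\in C_t$ and $i\in C_{t'}$ with $t\le t'$. Then $i_\nu-j_\nu$ differs from $y_{t'}-y_t$ by less than $r$. Consider the $\nu$-th factor of $w_n(i-j)$ in (\ref{trap}). If $t'\le L$ or $t>L$, then $|y_{t'}-y_t|<2^L\Delta$, and this factor is $1$. If $t\le L<t'$, then
$$
y_{t'}-y_t=\rho-\Delta\sum_{s=t}^L2^{L-s}\xi_s=\rho-\xi_t\,\ell\,\Delta\quad\text{for some }1\le\ell<2^L.
$$
So the factor is $1$ if $\xi_t=1$ and $0$ if $\xi_t=-1$. The other coordinates of $i-j$ are at most $Hr$ in absolute value, so the product of the other factors lies in $[1-dHr/\rho,1]$.

Put $S=\sum_{t\le L}\xi_t$ and $Z=\sum_{t>L}\zeta_t$. Exactly $(L+S)/2$ of the first $L$ signs are positive, and $\sum_i|\pi_i|\le Hu$. Hence
\begin{equation}\label{Q}
\big|Q-u^2\big(S^2+(L+S)Z+Z^2\big)\big|\le(Hu)^2\,dHr/\rho\le u^2.
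\end{equation}
Let $S'$ be a sum of $m^{20}$ independent symmetric signs. By the reflection principle,
$$
\P(Z\ne-\sqrt L)=\P(-\sqrt L<S'\le\sqrt L)\le\sqrt L\,m^{-10}=m^{-2}.
$$
Chebyshev's inequality gives $\P(|S|>L^{3/4}/2)\le4m^{-8}\le m^{-2}$. Outside these two events,
$$
Q/u^2\le\tfrac14L^{3/2}-L^{3/2}+\tfrac12L^{5/4}+L+1\le-\tfrac12L^{3/2}.
$$
Finally, $u^2L^{3/2}=mn^d$.\hfill$\Box$

\step{3.1.6 A stationary layer}
Mark the sites of $\Z^d$ independently with probability $\theta=mn^{-d}$. Call $z$ a {\em centre} if it is marked and no other site within distance $5\rho$ is marked. Attach to each site $z$ its own independent signs $(\xi_{z,t})_{t\le H}$, and hence a pattern $\pi^z$. The {\em layer} with parameters $(m,n)$ is the field
$$
X_i=\sum_{z\text{ centre}}\pi^z_{i-z}.
$$
The patterns of distinct centres are more than $\rho$ apart. The field $X$ is stationary and bounded, and it has a finite range of dependence. We write $\hat\eta_n(X)$ for (\ref{est}) computed from $X$.

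\begin{lemma}\label{Llayer}
For fixed $m$ and all large $n$:
\begin{itemize}
\item[(a)] $E(X_0\,|\,X_j,\ j\in V_0^r)=0$;
\item[(b)] $\|X_0\|_p\le2/m$, \ $r^d\|X_0\|_2^2\le2/m^2$ \ and \ $r^d\|X_0\|_1\le2^{d+1}/m$;
\item[(c)] $\P(\hat\eta_n(X)>-m/2)\le4/m$.
\end{itemize}
Moreover $\P(X_0\ne0)\to0$ as $n\to\infty$.
\end{lemma}
{\em Proof.} (a) Let $A_{z,t}$ be the event that $z$ is a centre and that its $t$-th cube contains $0$ and carries a nonzero value. Then
$$
X_0=ur^{-d}\sum_{z,t}\ind_{A_{z,t}}\xi_{z,t},
$$
where the sum is finite. The event $A_{z,t}$ depends only on the marks and on $(\xi_{z,s})_{s<t}$. On this event, the $t$-th cube of $z$ lies in $\{|j|<r\}$ and its later cubes lie in $\{j_1>0\}$. None of these cubes meets $V_0^r$. So for every bounded measurable $f$, the variable $\ind_{A_{z,t}}f(X_j,\,j\in V_0^r)$ does not depend on $\xi_{z,t}$. Its product with $\xi_{z,t}$ has mean zero, which proves (a).

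(b) We have $|X_0|\in\{0,ur^{-d}\}$ and $\P(X_0\ne0)\le\theta Hr^d=mH(r/n)^d\to0$. Also $\theta Hu^2\le2m^{-2}$, which gives the second bound. The third follows from $r^d\|X_0\|_1\le\theta Hur^d$ and $r^d\le2^dmu$. If $p<\infty$, then $r^{d(p-1)}\ge(mu)^{p-2}$, so
$$
\|X_0\|_p^p\le\theta Hu^p\,r^{-d(p-1)}\le\theta Hu^2m^{2-p}\le2m^{-p}.
$$
If $p=\infty$, then $r^d\ge mu$ and $|X_0|\le1/m$.

(c) Consider the following four events.
\begin{itemize}
\item $\Lambda_n$ contains no mark. This has probability at most $e^{-m}$.
\item Some mark in $\Lambda_n$ is not a centre. This has probability at most $m\theta(10\rho+1)^d=o(1)$.
\item For some mark $z$, the cube $z+[-2\rho,2\rho]^d$ contains sites both of $\Lambda_n$ and of its complement. This has probability $O(m\rho/n)=o(1)$.
\item The pattern of some mark in $\Lambda_n$ has $Q>-mn^d/2$. By Lemma \ref{Lpat}, this has probability at most $2/m$.
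\end{itemize}
Outside these events, $n^d\hat\eta_n(X)$ is the sum of the values of $Q$ over the marks in $\Lambda_n$. There is at least one term, and each is at most $-mn^d/2$.\hfill$\Box$

\step{3.1.7 Superposition of the layers}
Let $X^1$ be a field of independent symmetric signs. For $s\ge2$, let $X^s$ be a layer with parameters $(2^s,n_s)$ satisfying Lemma \ref{Llayer}. Take all these fields independent. Write $r_s$ for the side of the cubes of $X^s$, with $r_1=1$. We first check that
$$
\varepsilon=\sum_{s\ge1}X^s
$$
belongs to $\D_p$ for any such choice of $(n_s)$.

By (b), the series converges in $L^p$ and almost surely. Its sum is a shift-equivariant function of an i.i.d.\ field, so it is stationary and ergodic. By (a) and the independence of the layers, $E(X_0^s|\F_{V_0^N})=0$ for $N\ge r_s$. In particular $\varepsilon$ is centred, and it is a martingale-difference field if $p=2$. For $k\prec0$ with $|k|<r_s$, Jensen's inequality and independence give
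$$
\big\|\varepsilon_kE(X_0^s|\F_{V_0^{|k|}})\big\|_1\le\|\varepsilon_kX_0^s\|_1\le\|X_0^s\|_2^2+\|X_0^s\|_1\sum_{s'}\|X_0^{s'}\|_1.
$$
The last sum is at most $2$. Therefore, by (b),
$$
\sum_{k\prec0}EU_{0k}\le\sum_{s\ge2}(2r_s)^d\big(\|X_0^s\|_2^2+2\|X_0^s\|_1\big)<\infty.
$$
Thus $\varepsilon\in\D_p$.

Put $\Gamma_s=\sum_k|E(X_0^sX_k^s)|$. For $s\ge2$, (a) and (b) give $\Gamma_s\le(2r_s)^d\|X_0^s\|_2^2\le2^{d+1}4^{-s}$. Hence $\Gamma=\sum_s\Gamma_s\le1+2^d$. By ergodicity, $\eta$ is the sum of the long-run variances of the fields $X^s$. These are nonnegative and the first equals $1$, so $\eta\ge1$.

We now choose $n_s$ recursively, starting from $n_1=1$. Suppose that $G=X^1+\dots+X^{s-1}$ has been defined. It is centred and bounded, with a finite range of dependence $R$. Let $X$ be an independent layer with parameters $(2^s,n)$. Then
\begin{equation}\label{split}
\hat\eta_n(G+X)-\hat\eta_n(X)=\hat\eta_n(G)+\frac2{n^d}\sum_{i,j\in\Lambda_n}w_n(i-j)G_iX_j.
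\end{equation}
The absolute covariances of $G$, and those of $X$, have sum at most $1+2^d$. Conditioning on $X$ shows that the second moment of the last term is at most
$$
4(1+2^d)^2n^{-2d}\sum_{i,j}w_n(i-j)^2=O((\rho/n)^d).
$$
Next, $E\hat\eta_n(G)\le1+2^d$. Suppose that $\mathrm{Cov}(G_iG_j,G_kG_l)\ne0$. Then a point of $\{i,j\}$ is within distance $R$ of a point of $\{k,l\}$, say $|i-k|\le R$. Also $l$ is within distance $R$ of one of $i,j,k$. There are $O(n^d\rho^d)$ such quadruples with $|i-j|\le\rho$, so $\mathrm{Var}\,\hat\eta_n(G)=O((\rho/n)^d)\to0$.

We can therefore choose $n=n_s>n_{s-1}$ so large that Lemma \ref{Llayer} applies and that each of the following events has probability at most $2^{-s}$:
\begin{itemize}
\item the quantity (\ref{split}) exceeds $2+2^d$;
\item the layer $X^s=X$ is not identically zero on $\Lambda_{n_{s-1}}$.
\end{itemize}
With probability at least $1-2^{-s}$, all the layers after the $s$-th vanish on $\Lambda_{n_s}$. Using (c), we obtain
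$$
\P\big(\hat\eta_{n_s}>-2^{s-1}+2+2^d\big)\le6\cdot2^{-s}.
$$
The Borel--Cantelli lemma shows that $\hat\eta_{n_s}\to-\infty$ almost surely.\hfill$\Box$

\subsection{Proof of the corollary}
Put $\delta_i=\tilde g_n(i/n)-g(i/n)$ and $b=n^{-d/(d+2)}$. By \textbf{A1)}, the weights defining $\tilde g_n(i/n)$ are nonnegative, sum to one and are $O((nb)^{-d})$. They are carried by design points within distance $b$ of $i/n$. Since $\sum_k|E(\varepsilon_0\varepsilon_k)|\le2\Theta$ and $g$ is Lipschitz,
$$
\max_iE\delta_i^2=O\big(b^2+(nb)^{-d}\big)=O(n^{-2d/(d+2)}).
$$
Let $J_i=\sum_{j\in\Lambda_n}w_n(i-j)\varepsilon_j$, so that $EJ_i^2\le2\Theta(2\rho+1)^d$. Expanding $\tilde\eta_n$ gives
$$
|\tilde\eta_n-\hat\eta_n|\le\frac1{n^d}\sum_{i\in\Lambda_n}\big(2|\delta_iJ_i|+(2\rho+1)^d\delta_i^2\big).
$$
Since $\rho^d\max_iE\delta_i^2\to0$, this tends to zero in $L^1$.

Under our assumptions, the main theorem of \cite{ES} states that $(nh_n)^{d/2}(g_n(x)-Eg_n(x))$ converges $\I$-stably to $\sigma\sqrt\eta\,\xi$, where $\xi$ is standard normal and independent of $\eta$. In particular, it converges jointly with $\eta$. If (\ref{cond}) holds, then $\tilde\eta_n\to\eta$ in probability, and the first assertion follows. For the counterexample, the numerator of $T_{n_s}(x)$ has a nondegenerate normal limit. The denominator equals $\sigma n_s^{-d/2}$ with probability tending to one. This gives the second assertion.\hfill$\Box$

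\subsection{Proofs of the propositions}
{\em Proof of Proposition \ref{Ptail}.} Consistency follows from (\ref{crude}) and Lemma \ref{Lcrit}. Put $y=n^{-d/2}|\varepsilon_0|$. For $0<\kappa\le1$,
$$
y\,\ind_{\{\rho^dy>\kappa\}}\le\kappa^{-3}\rho^{3d}\,y^2(1\wedge y^2).
$$
Multiplying by $n^d$ and taking expectations shows that (\ref{old}) implies (\ref{tail}).\hfill$\Box$

\medskip\noindent
{\em Proof of Proposition \ref{Psize}.} As in Nemirovski's inequality, we replace a maximum by an $\ell^s$ norm. Let $s$ be the smallest even integer with $s\ge d\log(2\rho+1)$. On $\R^{\Lambda_n}$, and for $\delta>0$, put
$$
q(x)=\frac12\sum_{i,j}w_n(i-j)x_ix_j,\qquad R=\|\nabla q\|_{\ell^s},\qquad F=\sqrt{q^2+R^4/s+\delta}.
$$
Below, $C$ denotes absolute constants. We have $\|\partial_i\nabla q\|_{\ell^s}\le(2\rho+1)^{d/s}\le e$. The function $R^4$ is of class $C^2$, and H\"older's inequality gives $|\partial_i(R^4)|\le CR^3$ and $|\partial_i\partial_j(R^4)|\le CsR^2$. Also $|\partial_iq|\le R$, $|\partial_i\partial_jq|\le1$, $|q|\le F$ and $R^2\le\sqrt s\,F$. Hence
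$$
|\partial_i(F^2)|\le CRF,\qquad|\partial_i\partial_j(F^2)|\le C\sqrt s\,F,
$$
and consequently $|\partial_i\partial_jF|\le C\sqrt s$. It follows that
$$
F(x^{\preceq i})-F(x^{\prec i})\le x_i\,\partial_iF(x^{\prec i})+C\sqrt s\,x_i^2.
$$
Summing over $i$ and applying Lemma \ref{Lcov} with $c_j=C\sqrt s$ and $c=0$ gives $EF(\varepsilon_{\Lambda_n})\le\sqrt\delta+C\sqrt s\,n^d\Theta$. Letting $\delta\to0$ proves the upper bound.

For the lower bound, independent signs give $E|\hat\eta_n|\ge1=\Theta$, so we may assume that $\rho$ is large. Use the pattern of 3.1.5 with $\nu=2$, $r=u=1$, $\Delta=2$, $L=\lfloor\log_2\rho\rfloor-2$, $H=2L$, and $\zeta_t=\xi_t$ for all $t$. For the truncated window, the factors in the other directions are exactly $1$. The computation leading to (\ref{Q}) then gives $Q=S^2+(L+S)Z+Z^2$, where $S$ and $Z$ are independent sums of $L$ signs. Therefore
$$
E|Q|\ge L\,E|Z|-3L\ge L(\sqrt{L/3}-3).
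$$
Form the layer of 3.1.6 with marking probability $\theta$, and let $\theta\to0$ with $n$ fixed. The proof of Lemma \ref{Llayer}(a) shows that this is a martingale-difference field, so $\Theta=EX_0^2\le2L\theta$. Consider the event that there is exactly one mark within distance $7\rho$ of $\Lambda_n$, and that it lies in $\{2\rho+1,\dots,n-2\rho\}^d$. Restricting to this event gives
$$
E|\hat\eta_n|\ge(1-o(1))\,\theta\,(1-4\rho/n)^d\,E|Q|.
$$
For small $\theta$, we conclude that $E|\hat\eta_n|\ge2^{-d-2}(\sqrt{L/3}-3)\,\Theta$.\hfill$\Box$

\section{Application}
In \cite{ES}, the normalised square of $g_n(x)-Eg_n(x)$ is compared with a $\chi^2$ law to obtain a $p$-value at each pixel of a restored image. When $\eta$ is unknown, the corresponding statistic is $T_n(x)^2$. For images $d=2$, and the table gives the admissible radii of the truncated window in (\ref{est}).

\begin{center}
\begin{tabular}{c|c|c}
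Class & Radii covered by (\ref{old}) & Exact range\\\hline
$\D_2$ & depend on the law & no sequence\\
$\D_3$ & $O(n^{1/6})$ & $O(n^{1/4})$\\
$\D_4$ & $o(n^{1/3})$ & $O(n^{1/3})$\\
$\D_6$ & $o(n^{1/3})$ & $O(n^{2/5})$\\
$\D_\infty$ & $o(n^{1/3})$ & $O(n^{1/2})$
\end{tabular}
\end{center}

For $d=2$ the corollary requires $\rho_n=o(\sqrt n)$. For every finite $p$, the threshold is therefore also the threshold for the test computed from residuals. Beyond it, there is a fixed ergodic noise in $\D_p$ for which the $p$-value at any given interior point tends to zero in probability along a subsequence, although $g_n(x)$ is asymptotically normal.

The remedy is to taper the second coordinate. For example, with
$$
w_n(k)=\ind_{\{|k_1|\le\rho_n\}}\Big(1-\frac{|k_2|}{\rho_n+1}\Big)_+,
$$
the estimator $\hat\eta_n$ is consistent on all of $\D_2$ whenever $\rho_n\to\infty$ and $\rho_n=o(n)$. If $k_1$ and $k_2$ are exchanged in this formula, no such sequence of radii works on all of $\D_2$.

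These conclusions are asymptotic and concern the whole class $\D_p$. We do not claim that the counterexample satisfies the strong mixing condition in the corollary of \cite{ES}, and it says nothing against the Gaussian simulations reported there. By Proposition \ref{Psize}, the worst-case ratio $E|\hat\eta_n|/\Theta$ for the truncated window grows only like $\sqrt{\log\rho_n}$.

\end{document}
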